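\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cen}{cen}

\title{A Sharp Limit Law for Initialization Bias in Spherical $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far one population step of spherical $K$-means moves the worst of $K$ uniformly random templates on $\Sp^{d-1}$. Balanov and Bendory bounded this distance $D_K$, for uniform observations, by $O_{\PP}((\log K/K)^{1/(d-1)})$. For every fixed $d\ge3$, we prove that
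\[
\gamma_dKD_K^{d-1}-\log K+(2d^2-5d+4)\log\log K
\]
converges to a Gumbel law, with an explicit constant $\gamma_d$. The worst template is accompanied by exactly $d-1$ near-duplicates, which squeeze its cell into a thin cone. The same law holds for every von Mises-Fisher mixture with concentration $o(K^{1/(d-1)}(\log K)^{-d/(d-1)})$, and this range is optimal. We also find the limit law on the circle, and show that all templates stay aligned with their initial values for polynomially many iterations.
\end{abstract}

\section{Introduction}

An iterative estimator may return little more than the guess from which it started. This is a serious concern in template-based reconstruction, as in cryogenic electron microscopy, where agreement between the output and the templates can be mistaken for evidence~\cite{henderson}. To judge such agreement, one needs to know how much of it the algorithm would produce from data with no structure.

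Balanov and Bendory~\cite{BB} recently posed this question for spherical $K$-means with many random templates. Their main theorem~\cite[Theorem~4.2]{BB} states that, for uniform observations in fixed dimension, the largest one-step displacement satisfies $D_K^2=O_{\PP}((\log K/K)^{2/(d-1)})$. The proof bounds $D_K$ by the covering radius $\rho_K$ of the templates. It gives no lower bound, leading constant, or limiting distribution.

\medskip\noindent\textbf{Extremes of Voronoi cells.}
The displacement of a template is its distance to the normalized centroid of its Voronoi cell. The extremes of several other cell characteristics are well understood. Gumbel laws for the covering radius and for the largest cell radius are due to Janson~\cite{janson} and to Calka and Chenavier~\cite{CC}. Closest to our analysis, Calka, D'Errico and Enriquez~\cite{CDE} obtained the exact tail of the radius of the typical Poisson--Voronoi cell. General results on large cells~\cite{HS,otto} concern functionals that increase with the cell. The distance to the centroid is not of this kind, since cutting a cell can push its centroid away from the template. To our knowledge, its tail and its extremes have not been determined before.

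\medskip\noindent\textbf{The mechanism.}
In dimension $m=d-1$, the centroid of a convex cell lies within $m/(m+1)$ times the cell radius from the template. Thin cones with apex at the template approach this ratio. A large displacement therefore needs a large empty region next to the template, and also $m$ very close competitors that supply the sides of the cone. The second requirement is so restrictive that the $\log\log K$ correction to $D_K$ is negative, whereas the correction to $\rho_K$ is positive.

\medskip\noindent\textbf{Main results and organization.}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:poisson} relates spherical cells to Euclidean ones, makes the above picture quantitative, and states the exact tail of the centroid of the typical Poisson--Voronoi cell. This tail is derived in the appendix.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:fixed}, is the Gumbel law for $D_K$. It implies $D_K/\rho_K\to(d-1)/d$ in probability. Thus the rate in~\cite{BB} is attained, while the covering-radius bound loses a constant factor. The theorem needs no weak-signal assumption.

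Section~\ref{sec:ext} contains three extensions. We prove alignment over polynomially many iterations, which in~\cite[Section~5.1]{BB} is considered for a fixed number of iterations under an assumption on the later steps. We then find the concentration at which the signal first changes the limit law. Finally, we treat $d=2$.

\section{Problem formulation}\label{sec:problem}

This section defines the observation model and the alignment error.

\subsection{The observation model}

Let $\sigma$ be the uniform probability measure on $\Sp^{d-1}$ and $d_S$ the geodesic distance. The observations have a positive density $p$ with respect to $\sigma$, which may depend on $K$. We assume that
\begin{equation}\label{eq:lip}
|\log p(v)-\log p(v')|\le\kappa\,d_S(v,v'),\qquad v,v'\in\Sp^{d-1}.
\end{equation}
A von Mises-Fisher (vMF) density, proportional to $e^{\kappa\ip{\theta}{v}}$ with $\theta\in\Sp^{d-1}$, satisfies~\eqref{eq:lip}. So does every vMF mixture with concentrations at most $\kappa$. The uniform model is the case $\kappa=0$.

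\subsection{Spherical $K$-means}

Given distinct templates $\mu_0,\dots,\mu_{K-1}\in\Sp^{d-1}$, $K\ge2$, let $\mathcal V_\ell$ be the set of points for which $\mu_\ell$ is a nearest template. The population update and the worst-cell error are
\[
\mu_\ell^\star\triangleq\frac{\int_{\mathcal V_\ell}v\,p(v)\,d\sigma(v)}{\big|\int_{\mathcal V_\ell}v\,p(v)\,d\sigma(v)\big|},
\qquad
D_K\triangleq\max_\ell d_S(\mu_\ell^\star,\mu_\ell).
\]
The covering radius is $\rho_K\triangleq\max_v\min_\ell d_S(v,\mu_\ell)$.

\subsection{Notation convention}

We write $m=d-1$, and $\omega_j$ for the volume of the unit ball of $\R^j$. Set
\begin{equation}\label{eq:constants}
\nu_d\triangleq\frac{\omega_{d-1}}{d\,\omega_d},\qquad
\gamma_d\triangleq\nu_d\Big(\frac d{d-1}\Big)^{d-1},\qquad
\beta_d\triangleq2m^2-m+1=2d^2-5d+4 .
\end{equation}
For i.i.d.\ uniform templates, it is known~\cite{janson,RS} that
\begin{equation}\label{eq:cover}
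\nu_dK\rho_K^m/\log K\longrightarrow1\quad\text{in probability}.
\end{equation}
The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Euclidean balls $B(y,r)$ are open, and $B_y\triangleq B(y,|y|)$. The centroid of a convex body $P$ is $\cen P$. The Voronoi cell of the origin with respect to a set $X\subset\R^m\setminus\{0\}$ is
\[
P(X)\triangleq\{y:\ip yx\le|x|^2/2\text{ for all }x\in X\}=\{y:B_y\cap X=\varnothing\}.
\]

\section{Relation to the Poisson--Voronoi model and fundamental properties}\label{sec:poisson}

We first express the update through a Euclidean cell. We then describe the cells whose centroid is far from the origin, and give their probability.

\subsection{Spherical-Euclidean correspondence}

For $\mu\in\Sp^{d-1}$, define the stereographic chart with values in $\mu^\perp\cong\R^m$ by
\[
\chi_\mu(\cos\varphi\,\mu+\sin\varphi\,\theta)\triangleq2\tan(\varphi/2)\,\theta,
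\qquad \theta\perp\mu,\quad|\theta|=1,\quad 0\le\varphi<\pi .
\]
Let $P_\ell\triangleq P(\{\chi_{\mu_\ell}(\mu_k):k\ne\ell\})$, where an antipodal template is ignored.

\begin{lem}[Euclidean form of the update]\label{lem:chart}
Let $d\ge2$, $\rho_K\le1$ and $\kappa\rho_K\le1$. Put $v(y)=(\mu_\ell+y)/\sqrt{1+|y|^2}$ and $q(y)=p(v(y))(1+|y|^2)^{-(m+2)/2}$. Then $\mathcal V_\ell=v(P_\ell)$, and
\begin{align}
\tan d_S(\mu_\ell^\star,\mu_\ell)&=\Big|\int_{P_\ell}y\,q(y)\,dy\Big|\Big/\int_{P_\ell}q(y)\,dy,\label{eq:exact}\\
d_S(\mu_\ell^\star,\mu_\ell)&=|\cen P_\ell|+O(\kappa\rho_K^2+\rho_K^3).\label{eq:approx}
\end{align}
The implied constant depends only on $d$.
\end{lem}

\begin{proof}
For $\mu_k=\cos\varphi\,\mu_\ell+\sin\varphi\,\theta$, the inequality $\ip{v(y)}{\mu_\ell}\ge\ip{v(y)}{\mu_k}$ is equivalent to $\ip y\theta\le\tan(\varphi/2)$. Since $\mathcal V_\ell$ lies in the open hemisphere around $\mu_\ell$, this gives $\mathcal V_\ell=v(P_\ell)$. The surface element of the map $v$ is $(1+|y|^2)^{-(m+1)/2}dy$. Hence $\mu_\ell^\star$ is a positive multiple of $\int_{P_\ell}(\mu_\ell+y)q(y)\,dy$, which proves~\eqref{eq:exact}. On $P_\ell$ we have $|y|\le\tan\rho_K$ and $\log(q(y)/q(0))=O(\kappa\rho_K+\rho_K^2)$, and~\eqref{eq:approx} follows.
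\end{proof}

\subsection{Geometry of cells with a distant centroid}

From here to the end of Section~\ref{sec:fixed}, $m\ge2$. Let $P\subset\R^m$ be a convex polytope with the origin in its interior, and put
\[
z=z(P)\triangleq\frac{m+1}{m}\cen P .
\]
In polar coordinates, a uniform point of $P$ has the form
\begin{equation}\label{eq:polar}
Y=\varrho X,\qquad X\in\partial P,\qquad \PP(\varrho\le s)=s^m\quad(0\le s\le1),
\end{equation}
with $\varrho$ and $X$ independent. Thus $z=\E X\in P$. Moving the origin to other interior points, and taking limits, gives
\begin{equation}\label{eq:MR}
z-y/m\in P\qquad\text{for every }y\in P.
\end{equation}
This is the classical Minkowski--Radon inequality~\cite{BF}. We need a stability version that controls individual facets.

Suppose that $|z|>1$, and let $u=z/|z|$. Decompose $y=y_\perp+y_uu$ with $y_\perp\perp u$, and define
\[
h\triangleq\max_{y\in P}y_u>1,\qquad w\triangleq\max_{y\in P}|y_\perp|,\qquad\Delta\triangleq\max(w,h-1).
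\]

\begin{lem}[Stability of the centroid bound]\label{lem:stab}
Assume that $|z|>1$.
\begin{enumerate}
\item[(a)] $P$ contains $u$ and lies within distance $(m+1)\Delta$ of the segment $[0,u]$. If $\Delta\le1$, the covariance matrix of $Y$ is $\frac{m}{(m+1)^2(m+2)}uu^\top+O(\Delta)$.
\item[(b)] Let $t=\min(\Delta,1)$. There is $y\in P$ with $|y-u|\le2t$ and $\operatorname{vol}(B_u\cup B_y)\ge\omega_m(1+ct)$.
\item[(c)] Let $\Delta\le1$. Consider the facets whose hyperplanes are within distance $C\Delta^2$ of the origin and whose outer unit normals $n$ satisfy $|n_u|\le C\Delta$. There are at least $m$ of them, and some convex combination of their normals has norm at most $C\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $u\in[0,z]\subset P$. By~\eqref{eq:MR}, $y_u\ge m(|z|-h)\ge-m\Delta$ on $P$, which gives the second claim. Next,
\begin{equation}\label{eq:top}
h-X_u\ge0,\qquad\E(h-X_u)=h-|z|<h-1 .
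\end{equation}
Hence $\E|X-u|\le3\Delta$. The covariance formula now follows from~\eqref{eq:polar} and $\operatorname{Var}\varrho=m/((m+1)^2(m+2))$.

(b) Let $\epsilon>0$ be a small constant. If $h-1\ge\epsilon\Delta$, take $y^1\in P$ with $y^1_u=h$, and set $y=u+(t/\Delta)(y^1-u)$. Then $|y-u|\le2t$ and $|y|\ge1+\epsilon t$, so $B_y$ alone is large enough.

Otherwise $w=\Delta$. Take $y^0\in P$ with $|y^0_\perp|=w$. On the subset $\frac34y^0+\frac14P$ of $P$ we have $|y_\perp|\ge w/2$. Therefore
\[
\PP(|X_\perp|\ge w/2)\ge\PP(|Y_\perp|\ge w/2)\ge4^{-m}.
\]
By~\eqref{eq:top} and Markov's inequality, some $y^2\in P$ has both $|y^2_\perp|\ge w/2$ and $h-y^2_u\le2\cdot4^m(h-1)$. The point $y=u+(t/\Delta)(y^2-u)$ then satisfies $t/2\le|y_\perp|\le t$ and $|y_u-1|\le2\cdot4^m\epsilon t$. The union $B(u,1)\cup B(u+y_\perp,1)$ has volume at least $\omega_m+ct$, and $B_y\supset B(u+y_\perp,1-2|y_u-1|)$. So $\operatorname{vol}(B_u\cup B_y)\ge\omega_m+ct-C\epsilon t$, and a small $\epsilon$ proves (b).

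(c) Let $f(y)=h-y_u$, which is nonnegative on $P$. For a facet $F$ with outer unit normal $n_F$, let $s_F$ be the distance from the origin to its hyperplane. Put $s_F'=s_F-\ip{n_F}u$, which is nonnegative because $u\in P$, and put $W_F=\operatorname{vol}(P)^{-1}\int_Ff$. The divergence theorem for the fields $f(y)y$ and $f(y)u$ gives
\[
\sum_FW_Fs_F=m(h-|z|)\le m\Delta,\qquad\sum_FW_F\ip{n_F}u=-1 .
\]
Consequently,
\begin{equation}\label{eq:div1}
\sum_FW_F(s_F/\Delta+s_F')\le2m+1 .
\end{equation}
Now fix a unit vector $\xi\perp u$. A line parallel to $\xi$ meets $P$ in a segment of length at most $2w$, on which $f$ is constant. Integrating over these lines yields
\begin{equation}\label{eq:div2}
\sum_FW_F\ip{n_F}\xi_+\ge\frac{\E f(Y)}{2w}=\frac{h-\frac m{m+1}|z|}{2w}\ge\frac1{2(m+1)\Delta}.
\end{equation}
By~\eqref{eq:div1} and~\eqref{eq:div2}, some facet with $\ip{n_F}\xi>0$ satisfies $s_F/\Delta+s_F'\le C\Delta$. For this facet, $s_F\le C\Delta^2$ and $|\ip{n_F}u|\le C\Delta$. As $\xi$ is arbitrary, the projections of such normals onto $u^\perp\cong\R^{m-1}$ have the origin in the interior of their convex hull. There are thus at least $m$ of them, and some convex combination of the normals is parallel to $u$. Its norm is at most $C\Delta$.
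\end{proof}

\subsection{The centroid of the typical cell}

Let $\eta$ be a Poisson process on $\R^m$ with intensity $L/\omega_m$, so that a unit ball holds $L$ points on average. We apply the above notation to $P=P(\eta)$. Define
\[
\cE_L\triangleq\{|z|>1\},\qquad\cT_L\triangleq\cE_L\cap\{\Delta\le L^{-7/8}\},
\]
and call the cell \emph{thin} when $\cT_L$ occurs. A facet $F$ is generated by the point $2s_Fn_F\in\eta$. For large $L$, Lemma~\ref{lem:stab} therefore shows that a thin cell lies in $B(0,2)$ and has the following property:
\begin{equation}\label{eq:near}
\parbox{0.8\linewidth}{at least $m$ points $x\in\eta$ satisfy $|x|\le CL^{-7/4}$, and some convex combination of their directions $x/|x|$ has norm at most $CL^{-7/8}$.}
\end{equation}

A weaker form of~\eqref{eq:near} will be preserved under a change of chart. Call a point $x$ of a configuration \emph{pinched} if some convex combination of the unit vectors from $x$ to other points within distance $L^{-3/2}$ has norm at most $L^{-1/2}$. Let $\cR_L$ be the event that the cell is thin, that $\eta$ has exactly $m$ points in $B(0,L^{-3/2})$, and that no point of $\eta\cap B(0,20)$ is pinched in $\eta\cup\{0\}$.

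\begin{proposition}[Tail of the centroid]\label{prop:tail}
Fix $d\ge3$. As $L\to\infty$,
\[
\PP(\cE_L)\sim\PP(\cR_L)\sim A_d\,L^{-\beta_d}e^{-L},
\]
where the constant $A_d\in(0,\infty)$ is given by~\eqref{eq:A}.
\end{proposition}

The proof is in Appendix~\ref{app}. For comparison, the probability that the \emph{radius} of the cell exceeds one is asymptotic to a constant times $L^{m-1}e^{-L}$~\cite[Theorem~1]{CDE}. Our tail is smaller by a factor of order $L^{-2m^2}$, because each of the $m$ sides of the cone costs $L^{-2m}$.

\section{Fixed dimension and growing number of templates}\label{sec:fixed}

We now pass from one Euclidean cell to all $K$ spherical cells. In this section, $d\ge3$ and the templates are i.i.d.\ uniform. Put
\[
Z_\ell\triangleq\gamma_dK|\cen P_\ell|^m=\nu_dK|z(P_\ell)|^m,\qquad
b_K\triangleq\log K-\beta_d\log\log K,
\]
with $Z_\ell=\infty$ if $P_\ell$ is unbounded. Let $u_\ell\in\mu_\ell^\perp$ be the direction of $\cen P_\ell$, regarded as a point of $\Sp^{d-1}$.

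We allow the threshold to depend on this direction, which will be useful in Section~\ref{sec:critical}. Fix a continuous function $f:\Sp^{d-1}\to\R$, and call $\mu_\ell$ an \emph{exceedance} if $Z_\ell>b_K+f(u_\ell)$. Define $R$, $K'$ and $L$ by
\[
\nu_dKR^m=b_K+\min f,\qquad K'=K-K^{2/3},\qquad L=\nu_dK'R^m=b_K+\min f+o(1).
\]
We refer to $\chi_\mu/R$ as the scaled chart at $\mu$.

\begin{proposition}[Poisson approximation]\label{prop:poisson}
As $K\to\infty$,
\[
\PP(\text{there is no exceedance})\longrightarrow\exp\Big(-A_d\int e^{-f}d\sigma\Big).
\]
Moreover, with probability tending to one, every exceedance has, in its scaled chart, a thin cell and exactly $m$ other templates in $B(0,L^{-3/2})$.
\end{proposition}

\begin{proof}
We first replace the templates by a Poisson process with intensity measure $K'\sigma$, keeping the factor $K$ in $Z_\ell$. By the Mecke formula~\cite[Theorem~4.1]{LP}, the expected number of templates with a given property is $K'$ times the probability that an added uniform template $\mu$ has it.

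\emph{Step 1: comparison with $\eta$.} In the scaled chart at $\mu$, the other templates form a Poisson process with intensity $(L/\omega_m)(1+R^2|x|^2/4)^{-m}$. Restrict it to $B(0,21)$. Its likelihood ratio with respect to $\eta$ is at most $1+O(LR^2)$, and is at least $1-O(L^2R^2)$ on configurations with at most $L^2$ points. The remaining configurations have probability $O(e^{-L^2})$. Hence the probability of any event determined by the points in $B(0,21)$ is the same in the two models, up to a factor $1+o(1)$ and an additive error $o(1/K)$, uniformly over events.

Points outside $B(0,4)$ do not cut the closed ball of radius $2$. By convexity, the points in $B(0,4)$ thus determine whether $P\subset B(0,2)$, and in that case they determine $P$. If $P\not\subset B(0,2)$, then some $B_y$ with $|y|=2$ is empty. It contains one of boundedly many fixed balls of radius $3/2$, so
\[
\PP(P(\eta)\not\subset B(0,2))\le Ce^{-(3/2)^mL}=o(1/K).
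\]
Proposition~\ref{prop:tail} also gives $\PP(\cE_L\setminus\cR_L)=o(1/K)$. An exceedance satisfies $\cE_L$ in its scaled chart. Therefore, the expected number of scaled cells not contained in $B(0,2)$ tends to zero, and so does the expected number of exceedances that violate $\cR_L$.

\emph{Step 2: the mean.} For $\eta$, rotation invariance makes $u$ uniform and independent of $|z|$. By dilation, $\PP(L|z|^m>L')=\PP(\cE_{L'})$. Taking $L'=(K'/K)(b_K+f(u))$, we find that the conditional probability of an exceedance given $u$ is $(1+o(1))A_de^{-f(u)}/K$, uniformly in $u$. A uniform tangent direction at a uniform point $\mu$ is uniform on $\Sp^{d-1}$. By Step~1, the expected number of thin exceedances thus tends to $\Gamma\triangleq A_d\int e^{-f}d\sigma$. Their expected number in a set $Q$ is $O(\sigma(Q))$.

\emph{Step 3: exceedances are isolated.} Suppose that $\mu$ and $\mu'$ are distinct thin exceedances with $d_S(\mu,\mu')\le12R$. Within distance $O(R)$ of its center, the inverse of a stereographic chart has derivative within $O(R)$ of the inclusion of the tangent space into $\R^d$. Passing from the chart at $\mu'$ to the chart at $\mu$ therefore changes distances between nearby templates by a factor $1+O(R)$, and the unit vectors between them by $O(R)$. Since $R=o(L^{-1})$, property~\eqref{eq:near} for $\mu'$ shows that $\mu'$ is pinched in the scaled chart at $\mu$. So $\mu$ violates $\cR_L$. By Step~1, the expected number of thin exceedances that have another one within distance $12R$ tends to zero.

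\emph{Step 4: Chen--Stein approximation.} Partition the sphere into the Voronoi cells $Q_j$ of a fixed maximal $R$-separated set. Let $I_j$ indicate that $Q_j$ contains a thin exceedance. This variable depends only on the templates within distance $5R$ of the center of $Q_j$. Write $j\sim k$ when the two centers are within distance $10R$. Each $j$ has boundedly many such neighbors, and $I_j$ is independent of the family $(I_k)_{k\not\sim j}$. In this situation, \cite[Theorem~1]{AGG} gives
\begin{equation}\label{eq:AGG}
\Big|\PP\Big(\sum_jI_j=0\Big)-e^{-\sum_j\E I_j}\Big|\le\sum_{j\sim k}\E I_j\,\E I_k+\sum_{j\sim k,\ j\ne k}\E[I_jI_k].
\end{equation}
The first sum on the right is $O(R^m)$ by Step~2, and the second is $o(1)$ by Step~3. These two steps also give $\sum_j\E I_j\to\Gamma$. Together with Step~1, this proves both assertions for the Poisson process.

\emph{Step 5: exactly $K$ templates.} With probability tending to one, the Poisson process has between $K-2K^{2/3}$ and $K$ points. Complete it to $K$ points using an independent i.i.d.\ uniform sequence. Fix $\epsilon>0$ with $(1-2\epsilon)^m>3/4$. Around each of the first $\lceil2K^{2/3}\rceil$ points of that sequence, take an $\epsilon R$-net of bounded size in the cap of radius $6R$. For large $K$, a cap of radius $(1-2\epsilon)R$ contains no Poisson point with probability at most $K^{-3/4}$. Hence, with probability $1-O(K^{-1/12})$, every point within $6R$ of an added template is within $(1-\epsilon)R$ of a Poisson point.

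On this event, consider a template within $5R$ of an added one, in either configuration. Its cell is star-shaped about it and has no point at distance in $((1-\epsilon)R,R]$. The cell thus has radius at most $(1-\epsilon)R$. Since $z(P_\ell)\in P_\ell$, we get $|z(P_\ell)|<R$, so the template is not an exceedance. For every other template, the scaled configuration in $B(0,4)$ is unchanged. With probability tending to one, all these cells are then unchanged too, by Step~1. The two configurations therefore have the same exceedances, with the same cells and close neighbors.
\end{proof}

Combining this proposition with Lemma~\ref{lem:chart} gives the main result.

\begin{thm}[Limit law for the worst-cell error]\label{thm:main}
Fix $d\ge3$, and let $\mu_0,\dots,\mu_{K-1}$ be i.i.d.\ uniform on $\Sp^{d-1}$. Assume that $p$ satisfies~\eqref{eq:lip} with
\begin{equation}\label{eq:kappa}
\kappa=o\big(K^{\frac1{d-1}}(\log K)^{-\frac d{d-1}}\big).
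\end{equation}
Then, for every $x\in\R$,
\begin{equation}\label{eq:main}
\lim_{K\to\infty}\PP\big(\gamma_dKD_K^{d-1}-\log K+\beta_d\log\log K\le x\big)=\exp(-A_de^{-x}),
\end{equation}
with $\gamma_d,\beta_d$ as in~\eqref{eq:constants} and $A_d$ as in~\eqref{eq:A}. Moreover, with probability tending to one, any template attaining $D_K$ has exactly $d-1$ other templates within geodesic distance $D_K(\log K)^{-5/3}$.
\end{thm}

\begin{proof}
By~\eqref{eq:approx}, \eqref{eq:cover} and~\eqref{eq:kappa},
\begin{equation}\label{eq:transfer}
\max_\ell\big|\gamma_dK\,d_S(\mu_\ell^\star,\mu_\ell)^m-Z_\ell\big|
=O_{\PP}\big(K\rho_K^m(\kappa\rho_K+\rho_K^2)\big)=o_{\PP}(1).
\end{equation}
Proposition~\ref{prop:poisson} with constant $f$ now gives~\eqref{eq:main}.

For the last assertion, take $f\equiv-M$. By~\eqref{eq:main} and~\eqref{eq:transfer}, the probability that some maximizer is not an exceedance has upper limit at most $\exp(-A_de^M)$. By Proposition~\ref{prop:poisson} and~\eqref{eq:near}, with probability tending to one, each exceedance has $m$ other templates within distance $CRL^{-7/4}$ and no further template within distance $RL^{-3/2}/2$. Since $D_K/R\to m/d$ in probability and $L\sim\log K$, the radius $D_K(\log K)^{-5/3}$ lies between these two. Letting $M\to\infty$ completes the proof.
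\end{proof}

In particular, the following limits hold in probability:
\[
\frac{D_K^2}{(\log K/K)^{2/(d-1)}}\longrightarrow\Big(\frac{d-1}d\Big)^2\Big(\frac{d\,\omega_d}{\omega_{d-1}}\Big)^{\frac2{d-1}},
\qquad
\frac{D_K}{\rho_K}\longrightarrow\frac{d-1}d .
\]
On $\Sp^2$, the theorem says that $\frac9{16}KD_K^2-\log K+7\log\log K$ has a Gumbel limit. Every fixed $\kappa$ satisfies~\eqref{eq:kappa}. Hence no signal of fixed strength changes the worst-cell error, even at the scale of its fluctuations.

\section{Consequences and Extensions}\label{sec:ext}

We now consider longer runs, stronger signals, and the circle.

\subsection{Multiple iterations}

Let $\mu_\ell^{(t)}$ be the population iterates, with $\mu_\ell^{(0)}=\mu_\ell$. One step can at most double the covering radius, which gives a bound exponential in the number of steps. To obtain a polynomial bound, we localize the $K$-means objective with an exponential weight. This device is borrowed from Gaffney's and Davies's estimates for the heat equation~\cite{davies}. For related work on finitely many Lloyd steps from a Poisson process, see~\cite{KLLY}, and for energy estimates along planar Lloyd dynamics, see~\cite{DG}.

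\begin{proposition}[Alignment after $T$ iterations]\label{prop:multi}
Let $d\ge2$ and $\sup p/\inf p\le H$. For any distinct initial templates and every $T\ge1$,
\[
\max_\ell d_S(\mu_\ell^{(T)},\mu_\ell^{(0)})\le C\sqrt H\,T^{(d+3)/4}\rho_K .
\]
For i.i.d.\ uniform templates and bounded $H$, the left side therefore tends to zero in probability whenever $T=o\big((K/\log K)^{4/((d-1)(d+3))}\big)$.
\end{proposition}

\begin{proof}
Let $r_t=\max_v\min_\ell|v-\mu_\ell^{(t)}|$ and $\bar r=\max_{t\le T}r_t$. Averaging the inequalities that define a cell, as in~\cite[Lemma~3.3]{BB}, shows that each update lies in the interior of its cell. So the templates remain distinct, each moves by at most $r_t$, and $r_{t+1}\le2r_t$. It suffices to prove
\begin{equation}\label{eq:rbar}
\bar r\le C\sqrt H\,T^{m/4}r_0 .
\end{equation}

Assume first that $\bar r\le1$, and let it be attained at time $t_*$ and point $v_*$. Define
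\[
\phi(v)=\exp\Big(-\frac{|v-v_*|}{\bar r\sqrt T}\Big),\qquad
F_t=\int\phi(v)\min_\ell|v-\mu_\ell^{(t)}|^2\,p(v)\,d\sigma(v).
\]
Consider a cell at time $t<T$, with template $\mu$ and update $\mu'$. Let $\E$ denote expectation under $p$ conditioned on this cell. Then $\E v=a\mu'$ with $a\ge\E\ip v\mu\ge1/2$. Put $\delta=\mu'-\mu$ and $g=\E[(\phi-\E\phi)(v-\mu)]$. Using $2\ip{\mu'}\delta=|\delta|^2$, we obtain
\[
\E\big[\phi\,(|v-\mu'|^2-|v-\mu|^2)\big]=-2\ip{\E[\phi v]}\delta=-a\,\E\phi\,|\delta|^2-2\ip g\delta\le\frac{|g|^2}{a\,\E\phi}.
\]
On the cell, $|\log\phi(v)-\log\phi(\mu)|\le T^{-1/2}$. By Cauchy--Schwarz, $|g|^2\le CT^{-1}\phi(\mu)^2\,\E|v-\mu|^2$, so the right side is at most $CT^{-1}\E[\phi|v-\mu|^2]$. Summing over cells gives $F_{t+1}\le(1+C/T)F_t$, and hence $F_{t_*}\le CF_0$.

Integrating over $|v-v_*|\le\bar r/2$ gives $F_{t_*}\ge c\,\bar r^{\,m+2}\inf p$. On the other hand, $F_0\le Cr_0^2(\bar r\sqrt T)^m\sup p$. These bounds imply~\eqref{eq:rbar}.

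If $\bar r>1$, then either $r_0>1/2$, or the first time $T'$ with $r_{T'}>1/2$ satisfies $1\le T'\le T$ and $r_{T'}\le1$. In the second case, apply the bound just proved up to time $T'$. In both cases $C\sqrt H\,T^{m/4}r_0\ge1/2$, and~\eqref{eq:rbar} follows from $\bar r\le2$.
\end{proof}

\subsection{Critical concentration}\label{sec:critical}

The next result shows that $o$ cannot be replaced by $O$ in~\eqref{eq:kappa}. Let $R_0=(\log K/(\nu_dK))^{1/m}$.

\begin{proposition}[Limit law at the critical concentration]\label{prop:critical}
Fix $d\ge3$ and $\theta\in\Sp^{d-1}$, and let the templates be i.i.d.\ uniform. Let $p(v)\propto e^{\kappa\ip\theta v}$ with $\kappa R_0\log K\to\tau\in(0,\infty)$. Then~\eqref{eq:main} holds with $A_d$ replaced by
\[
A_d\int e^{\tau'\ip\theta u}\,d\sigma(u)>A_d,\qquad\tau'=\frac{(d-1)\tau}{d(d+1)} .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:cover}, $\kappa\rho_K=O_{\PP}(1/\log K)$. In Lemma~\ref{lem:chart} we thus have $q(y)/q(0)=1+\kappa\ip\theta y+O_{\PP}((\log K)^{-2})$, uniformly over all cells. Let $\Sigma_\ell$ be the covariance matrix of a uniform point of $P_\ell\subset\R^d$. Formula~\eqref{eq:exact} gives, uniformly in $\ell$,
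\[
d_S(\mu_\ell^\star,\mu_\ell)=|\cen P_\ell+\kappa\Sigma_\ell\theta|+o_{\PP}(R_0/\log K).
\]
In particular, $\gamma_dK\,d_S(\mu_\ell^\star,\mu_\ell)^m=Z_\ell+O_{\PP}(1)$ uniformly in $\ell$. Cells with $Z_\ell\le b_K-M$ can therefore be discarded, with an error probability that vanishes as $K\to\infty$ and then $M\to\infty$.

With probability tending to one, the remaining cells are thin, by Proposition~\ref{prop:poisson} with $f\equiv-M$. For these cells, Lemma~\ref{lem:stab}(a) gives
\[
|\cen P_\ell|=\frac{mR_0}{m+1}(1+o(1)),\qquad
\Sigma_\ell=\frac{mR_0^2}{(m+1)^2(m+2)}\big(u_\ell u_\ell^\top+o(1)\big).
\]
Hence $\gamma_dK\,d_S(\mu_\ell^\star,\mu_\ell)^m=Z_\ell+\tau'\ip\theta{u_\ell}+o_{\PP}(1)$, uniformly over them. Apply Proposition~\ref{prop:poisson} with $f(u)=x\pm\epsilon-\tau'\ip\theta u$, and let $\epsilon\to0$. The strict inequality follows from Jensen's inequality.
\end{proof}

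\subsection{The limit law on the circle}

On the circle, a cell needs no side facets to be a cone, and the $\log\log K$ term is absent.

\begin{proposition}[Worst-cell error on $\Sp^1$]
Let $d=2$, let the templates be i.i.d.\ uniform, and assume~\eqref{eq:lip} and~\eqref{eq:kappa}. Then, for every $x\in\R$,
\[
\PP\big(\tfrac2\pi KD_K-\log K\le x\big)\longrightarrow\exp\big(-\tfrac23e^{-x}\big).
\]
\end{proposition}

\begin{proof}
Estimate~\eqref{eq:transfer} also holds for $d=2$, so we may take $p\equiv1$. Each displacement is then a quarter of the absolute difference of the two adjacent gaps, as observed in~\cite[Section~5.3]{BB}. The gaps have the law of $2\pi E_\ell/\sum_jE_j$, with i.i.d.\ standard exponentials $E_\ell$ indexed cyclically. Thus
\[
\tfrac2\pi KD_K=\big(1+O_{\PP}(K^{-1/2})\big)\max_\ell\big(E_\ell-\min(E_{\ell-1},E_{\ell+1})\big).
\]
For large $K$, the $\ell$th term exceeds $\log K+x$ with probability $\frac23e^{-x}/K$. This event forces $E_\ell>\log K+x$, so two distinct such events occur together with probability $O(K^{-2})$. Apply~\eqref{eq:AGG}, with $j\sim k$ when the cyclic distance is at most two.
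\end{proof}

\subsection{Future work}

Our limit laws come without a rate of convergence. Since $\beta_d$ is large, they should not be read as accurate approximations for moderate $K$, and finite-$K$ corrections would be useful. We also do not claim that the power of $T$ in Proposition~\ref{prop:multi} is optimal. Finally, all our results concern population updates. The extremal cells have very small mass, so it remains to determine how many observations are needed before the empirical update follows the same law.

\appendix
\section{Centroid of a Poisson--Voronoi cell}\label{app}

This appendix proves Proposition~\ref{prop:tail}. We first show that a cell with $|z|>1$ is likely to have $\Delta$ of order $1/L$. We then describe such a cell as a simplicial cone closed by a random roof. The roof comes from the familiar approximation of the spheres around a large hole by Poisson hyperplanes; see~\cite[Chapter~H]{aldous} and~\cite{janson}.

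\subsection{Notation and definitions}

Write $y=(y',y_m)\in\R^{m-1}\times\R$ and $e=(0,1)$. Let $\Pi$ be a Poisson process on $(-1,\infty)\times\Sp^{m-1}$, whose intensity is $m\,ds$ times the uniform probability measure. For $\zeta\in\R^{m-1}$, define the concave functions
\[
\psi(\zeta)\triangleq\min_{(s,\theta)\in\Pi}\frac{s-\ip\zeta{\theta'}}{1+\theta_m},
\qquad
\Psi(\zeta)\triangleq\min_{(s,\theta)\in\Pi,\ s>0}\frac{s-\ip\zeta{\theta'}}{1+\theta_m}.
\]
Almost surely, only finitely many points contribute on any bounded set. For a simplex $S\subset\R^{m-1}$, let
\[
\Theta(S)\triangleq\PP\Big(\int_{S-\cen S}\Psi(\zeta)\,d\zeta>0\Big).
\]
The event holds if $\Pi$ has no point with $0<s\le\operatorname{diam}S$, so $\Theta(S)>0$.

Let $\Xi$ be the set of $\xi=(\xi_1,\dots,\xi_m)\in(\Sp^{m-2})^m$ whose convex hull has the origin of $\R^{m-1}$ in its interior. For $\xi\in\Xi$, define $\lambda_i>0$ by $\sum_i\lambda_i\xi_i=0$ and $\sum_i\lambda_i=1$. Let $J(\xi)$ be the absolute determinant of the matrix with rows $(\xi_i,1)$, and let $S_\xi=\{\zeta:\ip\zeta{\xi_i}\le1\text{ for all }i\}$. The constant in our limit laws is
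\begin{equation}\label{eq:A}
A_d\triangleq2^{m^2}\Big(\frac{(m-1)!}{\omega_m}\Big)^{m-1}\int_\Xi\frac{J(\xi)}{\prod_i\lambda_i^m}\int_0^\infty r^{m^2}\,\Theta(rS_\xi)\,dr\,d\xi .
\end{equation}
Here $d\xi$ is the product of unnormalized surface measures, which are counting measures when $m=2$.

By rotation invariance, we may restrict the direction of the centroid. Put
\[
\cE^e\triangleq\cE_L\cap\{|z'|\le z_m/L\},\qquad\varepsilon_L\triangleq L^{-2m^2}e^{-L}.
\]
On $\cE^e$ we have $|u-e|\le1/L$. For $\mathcal H=\cE_L$ and for $\mathcal H=\cR_L$, computing the measure of this cap of directions gives
\begin{equation}\label{eq:rot}
\PP(\cE^e\cap\mathcal H)\sim\frac{\omega_{m-1}}{m\,\omega_m}L^{-(m-1)}\,\PP(\mathcal H).
\end{equation}

Let $\Lambda$ be the intensity measure of $\eta$. We parametrize points off the axis $\R e$ by
\begin{equation}\label{eq:coord}
x=\frac{2a}{L^2}\,\frac{(\xi,-b/L)}{1+b^2/L^2},\qquad a>0,\quad b\in\R,\quad\xi\in\Sp^{m-2}.
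\end{equation}
Such a point imposes on the cell the constraint
\begin{equation}\label{eq:side}
\ip{y'}\xi\le b\,y_m/L+a/L^2 .
\end{equation}
In polar coordinates, $|x|=2aL^{-2}(1+b^2/L^2)^{-1/2}$, and the angular element is $L^{-1}(1+b^2/L^2)^{-m/2}db\,d\xi$. Hence
\begin{equation}\label{eq:jac}
\Lambda(dx)=\frac{2^m}{\omega_m}L^{-2m}(1+b^2/L^2)^{-m}a^{m-1}\,da\,db\,d\xi .
\end{equation}
Finally, let $\cG_N$ be the event that $\eta$ has exactly $m$ points in $B(0,L^{-3/2})$, all with $a\le N$ and $|b|\le N$.

\subsection{Auxiliary results}

The first lemma reduces the problem to a bounded range of parameters.

\begin{lem}[Localization]\label{lem:tight}
For large $L$, $\PP(\cE^e)\le C\varepsilon_L$. For every integer $M\ge1$ there is $N$ such that
\[
\limsup_{L\to\infty}\varepsilon_L^{-1}\,\PP\big(\cE^e\setminus(\cT_L\cap\cG_N)\big)\le Ce^{-cM}.
\]
\end{lem}

\begin{proof}
Partition $\cE^e$ into the events $\cE^e_k$ on which $k-1<L\min(\Delta,1)\le k$, for $1\le k\le\lceil L\rceil$. On $\cE^e_k$, the point $y$ of Lemma~\ref{lem:stab}(b) satisfies $|y-e|\le3k/L$. It is therefore within $1/L$ of a point $\tilde y$ in a deterministic set of size at most $Ck^m$. The set
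\[
U=B(e,1-1/L)\cup B(\tilde y,|\tilde y|-2/L)
\]
is contained in $B_u\cup B_y$, so it contains no point of $\eta$. Its volume is smaller than that of $B_u\cup B_y$ by at most $C/L$, so $\Lambda(U)\ge L+ck-C$. Thus, on $\cE^e_k$, one of at most $Ck^m$ deterministic sets with this lower bound on their measure is empty.

If $k<\lceil L\rceil$, then $\Delta\le k/L<1$. By Lemma~\ref{lem:stab}(c), $\eta$ then also has at least $m$ points in
\[
H_k=\{x:|x|\le Ck^2/L^2,\ |x_m|\le C(k/L)|x|\},\qquad\Lambda(H_k)\le Ck^{2m+1}L^{-2m}.
\]
The restrictions of $\eta$ to $U$ and $H_k\setminus U$ are independent. A union bound gives
\begin{equation}\label{eq:Ek}
\PP(\cE^e_k)\le Ck^m\,\Lambda(H_k)^m\,e^{-L-ck}\le Ce^{-ck/2}\varepsilon_L .
\end{equation}
For $k=\lceil L\rceil$, the empty set alone gives the bound $Ck^me^{-L-ck}$, which is again at most $Ce^{-ck/2}\varepsilon_L$. Summing over $k$ proves the first assertion, and shows that the terms with $k>M$ contribute at most $Ce^{-cM}\varepsilon_L$.

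Now let $k\le M$ and let $L$ be large. Then $\cE^e_k\subset\cT_L$ and $H_k\subset B(0,L^{-3/2})$. Moreover, points of $H_k$ have $a,|b|\le N$ for some $N=N(M)$. On $\cE^e_k$, the event $\cG_N$ can thus fail only if $B(0,L^{-3/2})$ contains a further point. Requiring this point multiplies the bound~\eqref{eq:Ek} by $\Lambda(B(0,L^{-3/2}))=L^{1-3m/2}=o(1)$.
\end{proof}

The second lemma evaluates the probability on a bounded parameter range. For $\xi\in\Xi$, $a\in(0,\infty)^m$ and $b\in\R^m$, put $r=\sum_i\lambda_ib_i$. When $r>0$, define
\[
S\triangleq\{\zeta:\ip\zeta{\xi_i}\le b_i\text{ for all }i\},\qquad\alpha\triangleq\frac1r\sum_i\lambda_ia_i .
\]
There is a unique $\zeta_1$ with $b_i=r+\ip{\zeta_1}{\xi_i}$ for all $i$, and $S=\zeta_1+rS_\xi$. Let $\Omega_N$ be the set of $(a,b,\xi)$ with $\xi\in\Xi$, $r>0$, $|\cen S|\le1$, and $a_i,|b_i|\le N$ for all $i$.

\begin{lem}[Limiting cone]\label{lem:cone}
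For fixed $N$, and for both $\mathcal H=\cT_L$ and $\mathcal H=\cR_L$,
\[
\lim_{L\to\infty}\frac{\PP(\cE^e\cap\mathcal H\cap\cG_N)}{\varepsilon_L}
=G_N\triangleq\frac1{m!}\Big(\frac{2^m}{\omega_m}\Big)^m\int_{\Omega_N}e^{-\alpha}\,\Theta(S)\prod_ia_i^{m-1}\,da\,db\,d\xi .
\]
\end{lem}

\begin{proof}
\emph{Step 1: conditioning.} On $\cE^e$, the ball $B(e,(1-m/L)^{1/m})$ is empty, because it is contained in $B(e,1-1/L)\subset B_u$. This ball is empty with probability $e^{m-L}$. Given that it is, $\eta$ has the law of
\[
\eta_L=\{e+(1+ms/L)^{1/m}\theta:(s,\theta)\in\Pi\}.
\]
With probability $1-O(L^{2-3m/2})=1-o(1)$, the process $\eta_L$ is \emph{separated}, meaning that it has no point in $B(0,2L^{-3/2})$ and no two points in $B(0,21)$ within distance $L^{-3/2}$.

Let $x_1,\dots,x_m$ be the points~\eqref{eq:coord} with parameters $(a_i,b_i,\xi_i)$. The multivariate Mecke formula~\cite[Theorem~4.4]{LP} and~\eqref{eq:jac} give
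\begin{equation}\label{eq:mecke}
\frac{\PP(\cE^e\cap\mathcal H\cap\cG_N)}{\varepsilon_L}
=\frac{e^m}{m!}\Big(\frac{2^m}{\omega_m}\Big)^m\int_{a_i,|b_i|\le N}\pi_L(a,b,\xi)\prod_ia_i^{m-1}\,da\,db\,d\xi+o(1).
\end{equation}
Here $\pi_L$ is the probability that $\eta_L$ is separated and that $\eta_L\cup\{x_1,\dots,x_m\}$ satisfies $\cE^e\cap\mathcal H$. The domain has finite measure. By bounded convergence, it suffices to show that $\pi_L\to e^{-m-\alpha}\Theta(S)\mathbf 1_{\Omega_N}$ almost everywhere on it. We fix the parameters and a realization of $\Pi$. In Steps~2--4, implied constants may depend on both.

\emph{Step 2: excluded parameters.} For almost every $\xi\notin\Xi$, the origin lies outside the convex hull of the $\xi_i$. Since $x_i/|x_i|\to(\xi_i,0)$, property~\eqref{eq:near} fails for large $L$ whenever $\eta_L$ is separated. So $\pi_L\to0$. If $\xi\in\Xi$ and $r<0$, summing the constraints~\eqref{eq:side} with weights $\lambda_i$ shows that $y_m\le O(1/L)$ on the cell. This is incompatible with $\cE^e$, and again $\pi_L\to0$. As $r=0$ is a null set, we assume from now on that $\xi\in\Xi$ and $r>0$.

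\emph{Step 3: the shape of the cell.} Since $\sum_i\lambda_i(a_i-\alpha b_i)=0$, there is $\zeta_0$ with $\ip{\zeta_0}{\xi_i}=a_i-\alpha b_i$ for all $i$. The $m$ constraints~\eqref{eq:side} then define exactly the cone
\[
\{y^0+t(\zeta/L,1):\zeta\in S,\ t\ge0\},\qquad y^0=(\zeta_0/L^2,-\alpha/L).
\]
A point $x\in\eta_L$ with coordinates $(s,\theta)$ imposes the constraint
\[
\ip{y-e}x\le\tfrac12(|x-e|^2-1)=s/L+O(L^{-2}).
\]
Here $x=(\theta',1+\theta_m)+O(1/L)$, and $1+\theta_m>0$ almost surely. On the cone, the constraint becomes
\[
t\le1+\frac1L\Big(\alpha+\frac{s-\ip\zeta{\theta'}}{1+\theta_m}\Big)+O(L^{-2}),
\]
uniformly in $\zeta\in S$.

A single such constraint confines the cell to within $O(1/L)$ of $[0,e]$. For $y$ in that region, $B_y\subset B(e,1+O(1/L))$. So only points of $\Pi$ with $s=O(1)$ can cut the cell further, and they belong to a finite set that does not depend on $L$. The cell is therefore the part of the cone where
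\[
t\le t_L(\zeta)=1+\frac{\alpha+\psi(\zeta)}L+O(L^{-2}).
\]
The volume element is proportional to $t^{m-1}dt\,d\zeta$. Writing $\bar\psi$ for the mean of $\psi$ over $S$, we obtain
\begin{equation}\label{eq:zexp}
z=\frac{m+1}m\,y^0+\frac{\int_St_L^{m+1}(\zeta/L,1)\,d\zeta}{\int_St_L^m\,d\zeta}
=e+\frac1L\Big(\cen S,\ \bar\psi-\frac\alpha m\Big)+O(L^{-2}).
\end{equation}
The equalities $|\cen S|=1$ and $\bar\psi=\alpha/m$ hold on null sets of $b$ and of $a$, respectively. Outside them, \eqref{eq:zexp} shows that the indicator of $\cE^e$ converges to that of $\{|\cen S|\le1,\ \bar\psi>\alpha/m\}$.

\emph{Step 4: the remaining conditions.} When $\cE^e$ holds, Step~3 gives $\Delta=O(1/L)$, so the cell is thin for large $L$. If $\eta_L$ is separated, none of its points in $B(0,20)$ is pinched. The points $L^2x_i$ converge to $(2a_i\xi_i,0)$. These limits are the vertices of an $(m-1)$-simplex with the origin in its relative interior. From each vertex, the unit vectors toward the origin and toward the other vertices lie in an open half-space, so their convex hull has positive distance from zero. Hence no $x_i$ is pinched for large $L$. It follows that, for both choices of $\mathcal H$,
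\[
\pi_L\longrightarrow\mathbf 1_{\Omega_N}\,\PP(\bar\psi>\alpha/m).
\]

\emph{Step 5: the roof.} Assume that $|\cen S|\le1$, and put
\[
g(\theta)=\ip{\cen S}{\theta'}+(1+\theta_m)\alpha/m\ge-1 .
\]
By concavity, $\bar\psi\le\psi(\cen S)$. So $\bar\psi>\alpha/m$ forces $s>g(\theta)$ for every $(s,\theta)\in\Pi$. The spherical mean of $g$ is $\alpha/m$, and this last event thus has probability $e^{-m-\alpha}$. Conditionally on it, the points $(s-g(\theta),\theta)$ have the law of $\Pi$ restricted to $s>0$. Therefore $\psi-\alpha/m$ has the conditional law of $\Psi(\,\cdot-\cen S)$, and
\[
\PP(\bar\psi>\alpha/m)=e^{-m-\alpha}\,\Theta(S).
\]
Substituting into~\eqref{eq:mecke} proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}

The numbers $G_N$ increase to a limit $G$. This limit is finite by the first assertion of Lemma~\ref{lem:tight}, and positive because $\Theta>0$. For every $M$, Lemmas~\ref{lem:tight} and~\ref{lem:cone} give
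\[
G\le\liminf_{L\to\infty}\frac{\PP(\cE^e\cap\cR_L)}{\varepsilon_L}\le\limsup_{L\to\infty}\frac{\PP(\cE^e)}{\varepsilon_L}\le G+Ce^{-cM}.
\]
Letting $M\to\infty$ and using~\eqref{eq:rot}, we find
\[
\PP(\cE_L)\sim\PP(\cR_L)\sim\frac{m\,\omega_m}{\omega_{m-1}}\,G\,L^{m-1-2m^2}e^{-L}.
\]
The exponent of $L$ is $-\beta_d$.

It remains to evaluate $G$. Integration over $a$ gives
\[
\int e^{-\alpha}\prod_ia_i^{m-1}\,da=((m-1)!)^m\,r^{m^2}\prod_i\lambda_i^{-m}.
\]
Next substitute $b_i=r+\ip{\zeta_1}{\xi_i}$, which has Jacobian $J(\xi)$. The function $\Theta$ is translation invariant, and the condition $|\cen S|\le1$ restricts $\zeta_1$ to a ball of volume $\omega_{m-1}$. Thus
\[
G=\frac{\omega_{m-1}}{m!}\Big(\frac{2^m(m-1)!}{\omega_m}\Big)^m\int_\Xi\frac{J(\xi)}{\prod_i\lambda_i^m}\int_0^\infty r^{m^2}\,\Theta(rS_\xi)\,dr\,d\xi .
\]
Comparing with~\eqref{eq:A} gives $m\,\omega_mG/\omega_{m-1}=A_d$, which completes the proof.\qed

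\end{document}
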